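# Period maps of sweeping processes with bounded truncated retraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The flow of a convex sweeping process is nonexpansive. We prove a converse: every strict contraction of a real Hilbert space $H$ is exactly, on all of $H$, the period map of a convex sweeping process in $H^4\times\mathbb R^9$ whose retraction is bounded along every bounded truncation. Truncation is indispensable. When $\dim H\ge2$, some nonexpansive mapping is not a period map in any ambient Hilbert space. For $k$-Lipschitz self-mappings of the unit ball, with $\dim H\ge2$ and auxiliary dimensions allowed, the retraction needed in the worst case has exact order $(1-k)^{-1/4}$ as $k\uparrow1$. Finally, every maximal monotone flow in $H$ is a limit of periodic sweeping processes in $H^2\times\mathbb R$ whose moving sets converge, along bounded truncations, to a motionless set.

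2020 *Mathematics Subject Classification.* Primary 34A60, 47H09; Secondary 47H20, 49J53.

*Keywords and phrases.* Sweeping process, Truncated retraction, Period map, Nonexpansive mapping, Maximal monotone operator.

## 1 Introduction

Let $C(t)$ be a closed convex set moving in a Hilbert space. Moreau's sweeping process is the differential inclusion
$$-du\in N\big(C(t);u(t)\big),\qquad u(t)\in C(t).\tag{1.1}$$
J.J. Moreau [11] solved it when $C$ has bounded retraction. That assumption already excludes a rotating half-space. After work of G. Colombo, R. Henrion, N.D. Hoang and B.S. Mordukhovich [6] and of A.A. Tolstonogov [18], L. Thibault [17] proved existence and uniqueness under bounded retraction along a truncation, together with a bound on iterated projections. Subsequent research has enlarged the class of moving sets further; see, e.g., [8, 13, 15].

We address the inverse question: *which evolutions does this theory describe?* Suppose that the set returns to its initial position, and consider the *period map* $u(0)\mapsto u(1)$. It governs the response to periodic loading. If the moving set is a control, as in [6, 8], it records what one control does to all initial states simultaneously. Every period map is nonexpansive [17, Proposition 3.4]. One might expect many other restrictions, since normal cones are very special monotone operators. For translated sets there are indeed strong ones, such as the asymptotic periodicity theorem of P. Krejčí [9].

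We show that, once finitely many auxiliary factors are allowed, the only restrictions on period maps occur at Lipschitz constant one. Let $H$ be a real Hilbert space.

- Every $T:H\to H$ with Lipschitz constant $k<1$ is the period map of a convex set moving in $H^4\times\mathbb R^9$, which starts and ends at $H$ and is Lipschitz along every bounded truncation (Theorem 4.1). For $H\ne\{0\}$, no such $T$ arises from a set with right-continuous bounded retraction.
- For $k$-Lipschitz self-mappings of the unit ball, retraction $O((1-k)^{-1/4})$ suffices in $H^3\times\mathbb R^2$. If $\dim H\ge2$, this order is optimal in every ambient space, and some nonexpansive mapping cannot be realized at all (Theorems 3.1 and 3.2).
- Every semigroup generated by a maximal monotone operator in $H$ is a limit of sweeping processes in $H^2\times\mathbb R$ with vanishing periods (Theorem 5.1). On compact sets of data and bounded time intervals, one moving half-space suffices for the approximation (Corollary 5.1).

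The closest results we know concern approximation. A. Goujon [7] proved that ReLU networks with weights of spectral norm at most one are dense, uniformly on compact sets, among nonexpansive mappings between Euclidean spaces. D. Murari, T. Furuya and C.-B. Schönlieb [12] obtained vector-valued density for other architectures. Since ReLU is a metric projection, we claim no novelty for approximating a single mapping on a compact set. Our realizations are exact, and those of Theorem 4.1 are beyond the reach of finite products of projections (Remark 4.1).

We borrow two ideas from discrete geometry. The first is R. Alexander's interpolation of a contraction in the doubled space [1], also used in [3]. The second is the simplex with flaps of M. Belk and R. Connelly [2] and of H. Cheng, S.P. Tan and Y. Zheng [5], to which we add a second layer of flaps. The main new device performs Alexander's motion while a large ball stays at rest. Infinitely many such motions, one for each scale, then fit into bounded truncated retraction.

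Section 2 contains preliminaries. Section 3 treats the unit ball and Section 4 the whole space. Monotone flows are studied in Section 5.

## 2 Retraction along truncation and elementary motions

All spaces are real Hilbert spaces, products carry the Hilbert norm, and factors are identified with subspaces. We write $\mathbb B$ for the closed unit ball, $\operatorname{proj}_K$ for the metric projection, and $\pi_R:=\operatorname{proj}_{R\mathbb B}$. For a family $(x_a)$ and two indices $a,b$, we put $\Delta x:=x_b-x_a$, and likewise for mappings. A *moving set* has nonempty closed convex values.

### 2.1 Concept of solution

For $\rho\in\,]0,+\infty]$, let
$$\operatorname{exc}_\rho(K,K'):=\sup_{x\in K\cap\rho\mathbb B}d(x,K'),\qquad \operatorname{Haus}_\rho(K,K'):=\max\{\operatorname{exc}_\rho(K,K'),\operatorname{exc}_\rho(K',K)\},$$
with $\sup\emptyset=0$. The $\rho$-retraction $\operatorname{ret}_\rho(C)$ is the supremum of $\sum_i\operatorname{exc}_\rho(C(t_i),C(t_{i+1}))$ over finite increasing sequences. We omit the index $\rho=+\infty$.

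A *solution* of (1.1) is a right-continuous selection $u$ of $C$, of bounded variation, such that $-\frac{du}{|du|}(t)\in N(C(t);u(t))$ for $|du|$-a.e. $t$; compare [17, Corollary 3.2]. For two solutions $u_a,u_b$ and $s<t$, put
$$q_{ab}:=\int_{]s,t]}\langle u_b-u_a,du_a\rangle\ge0,\qquad J_{ab}:=\sum_{s<\tau\le t}\|\Delta u(\tau)-\Delta u(\tau^-)\|^2 .$$
The chain rule for mappings of bounded variation [10] gives
$$\|\Delta u(s)\|^2-\|\Delta u(t)\|^2=2q_{ab}+2q_{ba}+J_{ab}.\tag{2.1}$$
Thus solutions are unique, and their mutual distances do not increase.

### 2.2 Admissible moving sets

We use two existence results from [17].

**(E1)** If the retraction up to time $t$ is finite and right-continuous in $t$, then every initial point has a solution, and $\operatorname{var}(u)\le\operatorname{ret}(C)$. This is Moreau's theorem [17, Corollary 4.3].

**(E2)** Suppose $\operatorname{exc}_\rho(C(s),C(t))\le L(t-s)$ for $s\le t$. Suppose also that the initial point, and all its iterated projections along increasing sequences of times, have norm at most some $\rho_0<\rho$. Then there is an $L$-Lipschitz solution [17, Corollary 4.2].

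**Definition 2.1** *A moving set $C$ on a compact interval is* admissible *if it has a Lipschitz selection and, for every finite $\rho$, there is $L_\rho$ such that $\operatorname{Haus}_\rho(C(s),C(t))\le L_\rho|t-s|$. It is* Lipschitz *if its values are bounded and this inequality holds with $\rho=+\infty$. It is a* loop based at $K$ *if its first and last values equal $K$.*

An admissible set has bounded $\rho$-retraction for every finite $\rho$. If $v$ is a Lipschitz selection, then
$$\|\operatorname{proj}_{C(t)}x-v(t)\|\le\|x-v(s)\|+\|v(t)-v(s)\|,$$
so iterated projections are bounded. By (E2), the *flow map* from initial to final positions is defined on the whole initial set. For a loop it is the period map.

Admissible sets with matching end values can be concatenated. Indeed, with $h=\operatorname{exc}_\rho(K,K')$, one has $\operatorname{exc}_\rho(K,K'')\le h+\operatorname{exc}_{\rho+h}(K',K'')$. We shall also use the following observation.

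**(A)** Let $C$ be defined on $[0,1]$. Suppose that for every finite $\rho$ there is $t_\rho>0$ such that $C(t)\supset\rho\mathbb B$ on $[0,t_\rho]$ and $C$ is admissible on $[t_\rho,1]$. Then $C$ is admissible.

To see this, take $s\le t_\rho\le t$. Then $\operatorname{exc}_\rho(C(t),C(s))=0$ and $\operatorname{exc}_\rho(C(s),C(t))=\operatorname{exc}_\rho(C(t_\rho),C(t))$. A Lipschitz selection is obtained by resting at $0$ and then following a solution.

### 2.3 Two elementary motions

*Projection* (compare [14]). Let $K,K'$ be nonempty bounded closed convex sets and $h=\operatorname{exc}(K,K')$. First enlarge $K$ through the increasing sets $(1-t)K+t(K'+h\mathbb B)$, which moves no point. Then shrink through $K'+(1-t)h\mathbb B$. Each point travels along the segment to its projection on $K'$. This Lipschitz moving set has flow map $\operatorname{proj}_{K'}$ and retraction at most $h$.

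*Alexander's motion.* Let $(x_a)\subset X$ and $(y_a)\subset Y$ be families for which $\|x_a\|^2-\|y_a\|^2$ does not depend on $a$. Put $u_a(t)=(\cos t\,x_a,\sin t\,y_a)$ for $0\le t\le\pi/2$. Since $2\langle x_a,\Delta x\rangle=\|x_b\|^2-\|x_a\|^2-\|\Delta x\|^2$, and similarly for $y$, we get
$$\langle\dot u_a,u_b-u_a\rangle=\tfrac12\sin t\cos t\,\big(\|\Delta x\|^2-\|\Delta y\|^2\big).\tag{2.2}$$
If $\|\Delta y\|\le\|\Delta x\|$ for all pairs, every $u_a$ therefore solves (1.1) for $C(t)=\overline{\operatorname{conv}}\{u_b(t)\}_b$. A common bound on the speeds is a Lipschitz constant for $C$.

## 3 Optimal retraction on the unit ball

**Lemma 3.1** *Let $K\subset X$ and $K'\subset Y$ be closed convex subsets of $R\mathbb B$, containing families $(x_a)$ and $(y_a)$ respectively. Let $x_*\in X$ and $y_*\in Y$ have norm at most $R$. Put $\chi_a=\|x_a-x_*\|^2-\|y_a-y_*\|^2$, and assume*
$$(\Delta\chi)^2\le R^2\big(\|\Delta x\|^2-\|\Delta y\|^2\big)\quad\text{for all }a,b.$$
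*Then there is a Lipschitz moving set in $X\times Y\times\mathbb R$ going from $K$ to $K'$, with retraction at most $15R$, whose flow map sends each $x_a$ to $y_a$.*

**Proof.** Put $\psi_a=(R^2+\chi_a-\inf\chi)^{1/2}$. Then $R\le\psi_a\le3R$ and $|\Delta\psi|\le|\Delta\chi|/(2R)$. By (2.2), the curves
$$(x_*,y_*,0)+\big(\cos t\,(x_a-x_*),\ \sin t\,(y_a-y_*),\ \sin t\,\psi_a\big)$$
solve the process of their closed convex hull. Their speeds are at most $4R$. Precede this motion by the projection onto its initial set, which sends $(x_a,0,0)$ to $(x_a,y_*,0)$. Follow it by the projection onto $K'$. The total retraction is at most $3R+2\pi R+4R$. ■

For a $k$-Lipschitz self-mapping of $\mathbb B$, one use of the lemma gives the order $(1-k)^{-1/2}$. A suitable intermediate configuration does better.

**Theorem 3.1** *There is an absolute constant $c_1$ with the following property. If $T:\mathbb B_H\to\mathbb B_H$ is $k$-Lipschitz, with $1/2\le k<1$, then $T$ is the period map of a Lipschitz loop $C$ in $H^3\times\mathbb R^2$, based at $\mathbb B_H$, such that*
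$$\operatorname{ret}(C)\le c_1(1-k)^{-1/4}.$$

**Proof.** Put $S=T/k$, $\phi(a)=\|a\|^2-\|Sa\|^2$ and $\varepsilon=(1-k)^{1/4}/10$. Then $|\phi|\le4$, and the mappings $\phi$, $\phi(a)a$, $\phi(a)Sa$ have Lipschitz constants at most $6$, $10$, $16$. Define
$$F(a)=\Big(\frac{1-2\varepsilon^2\phi(a)}{\sqrt2}\,a,\ \frac{1+2\varepsilon^2\phi(a)}{\sqrt2}\,Sa,\ \varepsilon\phi(a)\Big)\in H^2\times\mathbb R .$$
With $\bar\phi=(\phi(a)+\phi(b))/2$, one has
$$\langle\Delta a,\Delta(\phi a)\rangle-\langle\Delta S,\Delta(\phi S)\rangle=\bar\phi\big(\|\Delta a\|^2-\|\Delta S\|^2\big)+\tfrac12(\Delta\phi)^2 .$$
Hence the terms $\varepsilon^2(\Delta\phi)^2$ cancel in the expansion of $\|\Delta F\|^2$, leaving
$$\|\Delta F\|^2=(\tfrac12-2\varepsilon^2\bar\phi)\|\Delta a\|^2+(\tfrac12+2\varepsilon^2\bar\phi)\|\Delta S\|^2+2\varepsilon^4\big(\|\Delta(\phi a)\|^2+\|\Delta(\phi S)\|^2\big).$$
It follows that
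$$\max\{\|\Delta S\|^2,\tfrac14\|\Delta a\|^2\}\le\|\Delta F\|^2\le\big(1+\tfrac{1-k}2\big)\|\Delta a\|^2 .$$
Set $m_a=\sqrt k\,F(a)$. Both $\|\Delta a\|^2-\|\Delta m\|^2$ and $\|\Delta m\|^2-\|\Delta T\|^2$ are then at least $\frac{1-k}8\|\Delta a\|^2\ge\varepsilon^4\|\Delta a\|^2$.

Let $m_*=(0,0,1/(4\varepsilon\sqrt k))$, so that $2\langle m_a,m_*\rangle=\phi(a)/2$. Up to functions with Lipschitz constant $O(\varepsilon^2)$, we have $\|m_a\|^2=\frac12(\|a\|^2+\|Sa\|^2)$ and $\|Ta\|^2=\|Sa\|^2$. Thus both functions
$$\|a\|^2-\|m_a+m_*\|^2\qquad\text{and}\qquad\|m_a-m_*\|^2-\|Ta\|^2$$
have Lipschitz constant $O(\varepsilon^2)$. Apply Lemma 3.1 with $R$ a large absolute multiple of $1/\varepsilon$, first to send $a$ to $m_a$, then to send $m_a$ to $Ta$. The intermediate set is $\overline{\operatorname{conv}}\{m_a\}$. ■

The next theorem makes no regularity assumption on the moving set.

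**Theorem 3.2** *Let $\dim H\ge2$. There are a nonexpansive $T_0:H\to H$ with $T_0(0)=0$ and an absolute constant $c_2>0$ with the following property. Let $1/2\le k\le1$, and let $C$ be a moving set on $[0,1]$ in any Hilbert space containing $H$. If for every $a\in\mathbb B_H$ some solution $u_a$ goes from $a$ to $kT_0a$, then*
$$k<1\qquad\text{and}\qquad\sup_a\operatorname{var}(u_a)\ge c_2(1-k)^{-1/4}.$$

By (E1), the order in Theorem 3.1 is therefore optimal. The case $k=1$ shows that $T_0$ is never a period map.

**Proof.** Take vectors $v_0,v_1,v_2$ of norm $1/3$ and sum zero, spanning a plane $P\subset H$. Put
$$f(x)=\max\{0,\ \max_j\langle-v_j,x\rangle-\tfrac1{18}\},\qquad T_0=2(I+\partial f)^{-1}-I .$$
Then $T_0$ is nonexpansive, fixes $0$, and satisfies $T_0(x+y)=x-y$ whenever $y\in\partial f(x)$. The graph of $\partial f$ contains the set $\mathcal M$ of the fifteen points
$$A_i=(v_i,0),\qquad B_{ij}=(v_i,-v_j),\qquad D_{ij}=(2v_i,-v_j)\qquad(i\ne j).$$
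For $z=(x,y)\in\mathcal M$, let $u_z$ be the solution from $x+y$ to $k(x-y)$. Put $\delta=1-k$. All implied constants below are absolute.

Call a pair *tight* if $\langle\Delta x,\Delta y\rangle=0$. For a tight pair $z,z'$, formula (2.1) gives
$$k\|\Delta z\|\le\|\Delta u(t)\|\le\|\Delta z\|\ \text{ for all }t,\qquad q_{zz'},\,q_{z'z},\,J_{zz'}=O(\delta),\tag{3.1}$$
where $q$ and $J$ are taken over $]0,1]$.

**Step 1.** *At each time, $z\mapsto u_z$ is within $O(\delta^{1/4})$ of an affine mapping on $P\times P$.*

For coefficients of sum zero, $\|\sum c_zu_z\|^2=-\frac12\sum c_zc_{z'}\|u_z-u_{z'}\|^2$. On a set of pairwise tight points, inner products of differences are thus preserved up to $O(\delta)$, and affine relations up to $O(\delta^{1/2})$.

Each of the sets $\{A_i,B_{ij}\}$ and $\{B_{ij},D_{ij}\}$ is pairwise tight when either index is fixed and the other varies. Consequently there are vectors $n_j,m_i$ such that, up to $O(\delta^{1/2})$,
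$$u_{B_{ij}}-u_{A_i}=n_j,\qquad u_{D_{ij}}-u_{B_{ij}}=m_i,$$
$$\langle n_i,n_l\rangle=\langle m_i,m_l\rangle=\langle v_i,v_l\rangle,\qquad m_i-m_l=u_{A_i}-u_{A_l}.$$
For the second line, fix an index $j$ different from $i$ and $l$. The last equality comes from the relation $(D_{ij}-B_{ij})-(D_{lj}-B_{lj})=B_{ij}-B_{lj}$.

Since $\sum v_i=0$, the sums $\sum n_i$ and $\sum m_i$ have norm $O(\delta^{1/4})$. Write $u_{A_i}=u_*+Uv_i$ with $U$ linear. Then $m_i=Uv_i+O(\delta^{1/4})$, and $n_j=-Vv_j+O(\delta^{1/4})$ for some linear $V$. Hence
$$u_{(x,y)}=u_*+Ux+Vy+O(\delta^{1/4})\quad\text{on }\mathcal M .$$

**Step 2.** *Conclusion.* Let $\{i,j,l\}=\{0,1,2\}$. The point $B_{ij}$ forms tight pairs with $A_i$, $B_{il}$, $D_{ij}$ and $B_{lj}$, and the four differences span $P\times P$. Take $z=B_{01}$ and $z'=B_{10}$. By Step 1 there are fixed coefficients $\lambda_w$, indexed by tight neighbours of $z$, such that at all times
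$$u_{z'}-u_z=\sum_w\lambda_w(u_w-u_z)+O(\delta^{1/4}).$$
Integrating against $du_z$ and using (3.1) gives $q_{zz'}=O(\delta+\delta^{1/4}\operatorname{var}(u_z))$. The symmetric bound holds for $q_{z'z}$. Moreover $J_{zz'}=O(\delta)$, because $J^{1/2}$ satisfies the triangle inequality and $z,A_0,A_1,z'$ is a chain of tight pairs.

The two solutions start at squared distance $4/3$ and end at the same point. So $\mathcal V:=\operatorname{var}(u_z)+\operatorname{var}(u_{z'})\ge1$, and (2.1) yields $4/3=O(\delta^{1/4}\mathcal V)$. As $\mathcal V$ is finite, both assertions follow. ■

**Remark 3.1** The obstruction at $k=1$ disappears after a nonlinear change of coordinates. By Schoenberg's theorem [16], there is a topological embedding $\iota$ of $H$ into the unit sphere of a Hilbert space with $\langle\iota a,\iota b\rangle=e^{-\|a-b\|^2}$. For any nonexpansive $T:H\to H$, apply Lemma 3.1 to $x_a=\iota a$ and $y_a=\iota Ta$, with $\chi=0$, and then again to return to the first factor. The resulting period map, restricted to $\iota(H)$, is conjugate to $T$.

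## 4 Realization theorem

A *move* of a Hilbert space $\mathcal H$ is the period map of an admissible loop based at $\mathcal H$. It is a *$\varrho$-move* if all values of the loop contain $\varrho\mathbb B$. Moves can be composed. A move of a factor extends to a product by leaving the other coordinates free, hence unchanged.

Every admissible $C$ on $[0,1]$ defines a move, namely $\operatorname{proj}_{C(0)}$ followed by the flow map. To see this, precede $C$ by the sets $C(0)+(1/t-1)\mathbb B$, $0<t\le1$, with value $\mathcal H$ at $t=0$. Follow it by the corresponding enlargement of $C(1)$. These pieces are admissible by (A). The move is a $\varrho$-move if all the $C(t)$ contain $\varrho\mathbb B$. In particular, metric projections are moves.

**Lemma 4.1** *(a) (Splitting.) Let $R>0$ and $0<\theta\le\alpha\le\pi/2$. There is an $(R\sin\theta)$-move of $X\times X$ sending every $(x,0)$ to*
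$$\big(\pi_Rx+\cos\theta\cos\alpha\,(x-\pi_Rx),\ \cos\theta\sin\alpha\,(x-\pi_Rx)\big).$$

*(b) (Erasing.) Let $p>0$. There is a $(p/2)$-move of $X\times\mathbb R$ sending every $(x,2p)$ to $(0,p)$, and every $(0,\mu)$ to $(0,\min\{\mu,p\})$.*

**Proof.** (a) For $\theta\le t\le\alpha$, let $C(t)=\{(x,y):\|\sin t\,x-\cos t\,y\|\le R\sin t\}$. This is the $(R\sin t)$-neighbourhood of a rotating subspace, so it is admissible. Put $x'=x-\pi_Rx$. The curve
$$(\pi_Rx,0)+\cos\theta\,(\cos t\,x',\ \sin t\,x')$$
starts at the projection of $(x,0)$ on $C(\theta)$. It is constant if $x'=0$. Otherwise it stays on the boundary of $C(t)$, with inward normal velocity.

(b) Project onto $p\mathbb B\times\mathbb R$, and then onto $\{(x,\mu):\|x\|+\mu\le p\}$. ■

In the next lemma the auxiliary axis of Lemma 3.1 is rolled along the involute of a circle. This preserves (2.2) and leaves a ball at rest.

**Lemma 4.2** *Let $(x_a)\subset X$ and $(y_a)\subset Y$ satisfy $\|y_a\|\le\|x_a\|$, and suppose there is an index $0$ with $x_0=0$. Let $M>0$, $\Lambda\ge1$ and $z_a=(M^2+\|x_a\|^2-\|y_a\|^2)^{1/2}$. Assume:*

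*(i) $\|x_a\|\le\Lambda z_a$ for all $a$;*

*(ii) $\sup_a(\|x_a\|-\langle e,x_a\rangle)<+\infty$ for some $e\in X$;*

*(iii) $\|\Delta y\|^2+(\Delta z)^2\le\|\Delta x\|^2$ for all $a,b$.*

*Let $0<L\le M$, $0<p\le L^2/(4M)$ and $0<\theta<\pi/2$. Put*
$$\Gamma=(\{0\}\times[0,p])\cup([0,L]\times\{p\}),\qquad\varrho=\frac{pL\cos\theta}{4\Lambda M}.$$
*Then some $\varrho$-move of $X\times Y\times\mathbb R^2$ sends each $(x_a,0,(L,p))$ into $\{(\cos\theta\,x_a,\sin\theta\,y_a)\}\times\mathbb R^2$, and sends $\{(0,0)\}\times\Gamma$ into $\{(0,0)\}\times\mathbb R^2$.*

**Proof.** For $0\le t\le\theta$, set $\ell=(L^2-2pM\sin t)^{1/2}$ and $\sigma=(L-\ell)/p$. Then $\ell\ge L/\sqrt2\ge p$ and $\dot\sigma=M\cos t/\ell$. The orthonormal frame $\mathbf m=(\cos\sigma,-\sin\sigma)$, $\mathbf n=(-\sin\sigma,-\cos\sigma)$ satisfies $\dot{\mathbf m}=\dot\sigma\mathbf n$ and $\dot{\mathbf n}=-\dot\sigma\mathbf m$. With $\tau_a=\sin t\,(z_a-M)\ge0$, define
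$$u_a(t)=\big(\cos t\,x_a,\ \sin t\,y_a,\ \ell\mathbf m+(\tau_a-p)\mathbf n\big).$$
Then $u_a(0)=(x_a,0,(L,p))$, and
$$\dot u_a=\big(-\sin t\,x_a,\ \cos t\,y_a,\ \cos t\,z_a\mathbf n-\tau_a\dot\sigma\mathbf m\big),\qquad\|\dot u_a\|\le4\Lambda Mz_a/L.\tag{4.1}$$
The last component of $u_b-u_a$ is $\sin t\,\Delta z\,\mathbf n$. Hence $\langle\dot u_a,u_b-u_a\rangle$ is given by (2.2) for the families $(x_a)$ and $(y_a,z_a)$. It is nonnegative by (iii).

Let $Q$ be the disc of radius $p$ about $0$ in the factor $\mathbb R^2$. For $\zeta\in Q$,
$$\langle\dot u_a,\zeta-u_a\rangle\ge\langle\dot u_a,\zeta-u_0\rangle=\cos t\,z_a\big(p+\langle\zeta,\mathbf n\rangle\big)+\tau_a\dot\sigma\big(\ell-\langle\zeta,\mathbf m\rangle\big)\ge0 .$$
Taking $\zeta=0$ gives $\langle\dot u_a,-u_a\rangle\ge pz_a\cos\theta\ge\varrho\|\dot u_a\|$. Thus every $u_a$ solves (1.1) for
$$C(t)=\overline{\operatorname{conv}}\big(\varrho\mathbb B\cup Q\cup\{u_b(t)\}_b\big).$$

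To check admissibility, take a convex combination of these generators at time $s$, of norm at most $\rho+1$. Let $\lambda_a$ be the weights of the points $u_a(s)$. Taking the inner product with $e$, and using (ii) and $\cos s\ge\cos\theta$, bounds $\sum\lambda_a\|x_a\|$ independently of $s$ and of the combination. Since $z_a\le M+\|x_a\|$, (4.1) shows that the same combination moves with speed at most some $L_\rho$. Passing to closures, and noting that $0$ is a selection, we find that $C$ is admissible.

It remains to follow $\Gamma$. The points of $\{0\}\times[0,p]$ lie in $Q$ and stay at rest. For $0\le\mu\le L$, consider the curve $(\mu-p\sigma)\mathbf m-p\mathbf n$ as long as $p\sigma\le\mu$. It starts at $(\mu,p)$ and lies between $-p\mathbf n\in Q$ and $u_0$. Its velocity is a nonnegative multiple of $\mathbf n$. Since $\dot u_0=M\cos t\,\mathbf n$, we have $C(t)\subset\{\langle\cdot,\mathbf n\rangle\ge-p\}$, so the curve is a solution. If it reaches $Q$, the solution rests there afterwards. In all cases it remains in the factor $\mathbb R^2$. ■

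**Theorem 4.1** *Let $T:H\to H$ be $k$-Lipschitz, with $0<k<1$. There is an admissible loop in $H^4\times\mathbb R^9$, based at the first factor $H$, whose period map is $T$.*

**Proof.** We transfer the information from $a$ to $Ta$ one scale at a time, starting at infinity.

**Step 1.** *Parameters.* Choose $c\in\,]0,1[$ with $k_0:=(1+c^2)k<1$, and fix $k_0<k_1<k_2<1$. On $E:=H\times\mathbb R$, define the $k_0$-Lipschitz mapping $T_1(x,\tau)=T((1+c^2)x)$.

For small $\alpha\in\,]0,1[$, put $\beta=\cos(\alpha^2)\cos\alpha$ and $\gamma=\cos(\alpha^2)\sin\alpha$. The integral
$$\int_1^\infty\gamma^2\beta^{2t+2}\,dt=\frac{\gamma^2\beta^4}{\log\beta^{-2}}$$
tends to $1$ as $\alpha\to0$. Fix $\alpha$ such that it exceeds $k_2^2$. Choose a smooth probability density, compactly supported in $]1,\infty[$ and bounded by $k_2^{-2}\gamma^2\beta^{2t+2}$, and let $s^2$ be its distribution function, with $s\ge0$. The function $s$ is Lipschitz, being the square root of a nonnegative function with bounded second derivative. It vanishes on $]-\infty,1]$, equals $1$ on $[n-2,\infty[$ for some integer $n$, and satisfies
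$$0\le k_2^2\big(s(t)^2-s(t-1)^2\big)\le\gamma^2\beta^{2t}.\tag{4.2}$$

Let $R_j=(j!)^3$. Define $\nu$ by $\nu=1$ on $[0,1]$ and $\nu(R_j)=j$, with $\nu(r)$ affine in $\log r$ between consecutive $R_j$. For $a\in E$, put $s_j(a)=s(\nu(\|a\|)-j)$.

We consider only $j\ge j_0$, with $j_0$ large. Put $\theta_j=\arccos(1/j)$, $\lambda_{j_0}=1$ and $\lambda_{j+1}=\lambda_j/\sin\theta_j$. Then $1\le\lambda_j\le(j_0/(j_0-1))^{1/2}\le k_1/k_0$. The symbols $O$, $o$ and $\asymp$ below refer to $j\to\infty$. They are uniform in $a,b\in E$ and in $\lambda_{j+1}\in[1,k_1/k_0]$, so $j_0$ can be fixed after the estimates.

Finally, define mappings of $E$ and of $\mathbb R$, respectively, by
$$h_j=\beta I+(1-\beta)\pi_{R_j},\qquad\tilde h_j=\cos^2(1/j)\,I+\sin^2(1/j)\,\pi_{cR_j/2},$$
and set
$$f_j=h_j\circ h_{j+1}\circ\cdots,\qquad g_j(r)=(\tilde h_j\circ\tilde h_{j+1}\circ\cdots)(cr).$$
On a bounded set, all but finitely many factors act as the identity. We have $g_j(r)=cr$ on $[0,R_j/2]$, and the slopes of $g_j$ lie in $[c/2,c]$.

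**Step 2.** *The move at scale $j$.* Write
$$H^4\times\mathbb R^9=E\times\Xi\times Y_0\times Y_1\times G\times Z_0\times Z_1,$$
where $\Xi$ is a copy of $E$, each $Y_i$ is a copy of $H$, $G=\mathbb R$ and $Z_i=\mathbb R^3$. The indices of $Y$ and $Z$ are read modulo $2$. Given $a\in E$ with $r=\|a\|$, say that a point is *in state $(j,a)$* if:

- its components in $E$, $G$, $Y_j$, $Z_{j-1}$ are $f_j(a)$, $g_j(r)$, $\lambda_js_j(a)T_1a$, $0$, respectively;
- its component in $W_j:=\Xi\times Y_{j-1}\times Z_j$ is zero if $r\le R_j/2$.

We construct a move $\Phi_j$, independent of $a$, which takes state $(j+1,a)$ to state $(j,a)$. Set
$$M=jR_{j+n},\qquad p=R_j^2/(j^3M).$$

First split $G$ at radius $cR_j/2$, with both angles equal to $1/j$. This leaves $g_j(r)$ in $G$ and puts
$$\omega(r)=\sin(1/j)\cos(1/j)\,\big(g_{j+1}(r)-cR_j/2\big)^+$$
into one coordinate of $Z_j$. Let $\Omega=\omega(R_j)\asymp R_j/j$ and $L=\Omega/2-p$. For large $j$ we have $L\asymp R_j/j$, $0<L\le M$ and $p\le L^2/(4M)$.

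Next split that coordinate twice, at radii $\Omega$ and then $2p$, each time with angles $\pi/3$ and $\pi/2$. The three coordinates of $Z_j$ become
$$w_a:=\tfrac12(\omega-\Omega)^+\asymp(r-R_j)^+/j,\qquad\tfrac12(\min\{\omega,\Omega\}-2p)^+,\qquad\min\{\omega,2p\}.$$
The last one equals $2p$ whenever the component in $W_{j+1}$ is nonzero. Lemma 4.1(b), applied to $W_{j+1}$ and this coordinate, therefore sets the component in $W_{j+1}$ to zero. The last two coordinates of $Z_j$ now form a point of $\Gamma$, which equals $(L,p)$ when $r\ge R_j$.

Then split $E$ into $\Xi$ at radius $R_j$, with angles $\alpha^2$ and $\alpha$. Since $\pi_{R_j}f_{j+1}=\pi_{R_j}$, this leaves $f_j(a)$ in $E$ and puts $\xi_a=\gamma(f_{j+1}(a)-\pi_{R_j}a)$ into $\Xi$.

Put
$$S=\lambda_{j+1}T_1,\quad v_a=s_{j+1}(a)Sa,\quad x_a=(\xi_a,w_a,v_a),\quad y_a=s_j(a)Sa .$$
Apply Lemma 4.2 with $X=\Xi\times\mathbb R\times Y_{j+1}$, $Y=Y_j$, $\theta=\theta_j$, and the last two coordinates of $Z_j$ as the plane. Its hypotheses are checked in Step 3, with $\Lambda\asymp j$.

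If $r\ge R_j$, the component in $Y_j$ becomes $\sin\theta_j\,y_a=\lambda_js_j(a)T_1a$. If $r<R_j$, then $x_a=0$ and $s_j(a)=0$, so the assertion about $\Gamma$ gives the same formula. If $r\le R_j/2$, this last move acts on the origin, which it fixes. We have thus reached state $(j,a)$.

Since $M/R_j$ grows polynomially in $j$, every move used is an $R_jj^{-O(1)}$-move. Hence $\Phi_j$ is a $\varrho_j$-move with $\varrho_j\to+\infty$.

**Step 3.** *The hypotheses of Lemma 4.2.* The mapping $S$ is $k_1$-Lipschitz, and $\|Sa\|\le\max\{\|a\|,R_j\}$ for large $j$. So each of $\xi_a,w_a,v_a,y_a$ has norm at most $\|a\|$. Also $v_a=y_a$ unless $R_{j+1}<\|a\|<R':=R_{j+n-1}$.

Assume throughout that $\|a\|\le\|b\|$. We claim that, for some $\eta>0$ independent of $j$,
$$\|\Delta\xi\|^2+\|\Delta v\|^2-\|\Delta y\|^2\ge\eta\|\Delta a\|^2\quad\text{if }R_{j+1}\le\|b\|\le R_{j+n}.\tag{4.3}$$
Put $t=\nu(\|b\|)-j\in[1,n]$. Each $h_i$ is $\beta$-strongly monotone, and at most $t$ factors of $f_{j+1}$ act nontrivially on $a$ or $b$. Moreover $\|\Delta\pi_{R_j}\|\le2R_j\|\Delta a\|/\|b\|$, as one sees by inserting the point $R_ja/\|b\|$. Therefore
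$$\|\Delta\xi\|\ge(\gamma\beta^t-o(1))\|\Delta a\|.$$
With $r=\max\{\|a\|,R_j\}$ and $i\in\{j,j+1\}$, we also have
$$|s_i(b)-s_i(a)|\,\|Sa\|\le\frac{\operatorname{Lip}(s)}{3\log j}\,r\log\frac{\|b\|}r=o(1)\|\Delta a\|.$$
So $\Delta y=s(t)\Delta S$ and $\Delta v=s(t-1)\Delta S$, up to errors $o(1)\|\Delta a\|$. Together with (4.2), this proves (4.3) with $\eta=\frac12(1-k_1^2/k_2^2)\gamma^2\beta^{2n}$.

Taking one point equal to $0$ in (4.3), and using $v=y$ outside that range, gives $\|x_a\|^2-\|y_a\|^2\ge w_a^2$ everywhere. Thus $\|y_a\|\le\|x_a\|$ and $z_a^2\ge M^2+w_a^2$. Furthermore,
$$\|x_a\|\le2\|a\|\le2R_j+O(j)w_a ,$$
which proves (i) and (ii). For (iii) there are three cases.

*Case 1: $\|b\|\le R_{j+1}$ or $\|a\|\ge R'$.* At both points, $v=y$ and $z=(M^2+\|\xi\|^2+w^2)^{1/2}$. The latter is a nonexpansive function of $(\xi,w)$, so (iii) holds.

*Case 2: $R_{j+1}\le\|b\|\le R_{j+n}$.* Here $\|\Delta x\|$ and $\|\Delta y\|$ are $O(\|\Delta a\|)$, so
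$$|\Delta z|\le|\Delta(z^2)|/(2M)=O(R_{j+n}/M)\|\Delta a\|=o(1)\|\Delta a\|.$$
Then (iii) follows from (4.3).

*Case 3: $\|a\|\le R'$ and $\|b\|\ge R_{j+n}$.* Expanding the squares shows that (iii) is equivalent to
$$z_az_b-M^2\ge\langle x_a,x_b\rangle-\langle y_a,y_b\rangle .$$
The right side is at most $4R'\|b\|$. The left side is at least
$$M\big((M^2+w_b^2)^{1/2}-M\big)\ge\tfrac13w_b\min\{w_b,M\}.$$
Since $w_b\asymp\|b\|/j$ and $R_{j+n}\ge j^3R'$, this is at least a fixed positive multiple of $jR'\|b\|$. So (iii) holds for large $j$. We now fix $j_0$.

**Step 4.** *Assembling the loop.* Run the loop of $\Phi_j$ during $[1/(j+1),1/j]$ for each $j\ge j_0$, and take the whole space at time $0$. Since $\varrho_j\to+\infty$, this moving set is admissible by (A).

Consider the point with components $a$ in $E$, $c\|a\|$ in $G$ and zero elsewhere. It is at rest near time $0$, and it is in state $(j,a)$ for all large $j$. After finitely many further moves it is in state $(j_0,a)$. If $\|a\|\ge R_{j_0+n}$, its final component in $Y_{j_0}$ is therefore $T_1a$.

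Before this motion, enlarge $H$ to the whole space. Then project onto the hyperplane where the scalar coordinate of $E$ equals $2R_{j_0+n}$, and next onto the cone $\{(a,g)\in E\times G:g\ge c\|a\|\}$. These moves send $x\in H$ to a point of the above form, with $a=(x,2R_{j_0+n})/(1+c^2)$. For this $a$ we have $\|a\|\ge R_{j_0+n}$ and $T_1a=Tx$.

After the motion, shrink onto the subspace $Y_{j_0}$, which performs the orthogonal projection. Finally, rotate that subspace onto $H$ through the subspaces $\{(\sin t\,y,\cos t\,y):y\in H\}\subset H\times Y_{j_0}$, $0\le t\le\pi/2$. The displayed curves have normal velocities, so they are solutions. The complete loop is admissible, is based at $H$, and sends $x$ to $Tx$. ■

**Remark 4.1** Let $H\ne\{0\}$. Truncation is essential in Theorem 4.1. Under (E1) a period map satisfies $\|Tx-x\|\le\operatorname{ret}(C)$, whereas a strict contraction has $\|Tx-x\|\ge(1-k)\|x\|-\|T0\|$.

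Finite products of projections do not suffice either, in any ambient space. For a nonempty closed convex $K$, the quotient $\operatorname{proj}_K(rx)/r$ converges as $r\to\infty$ to the projection of $x$ on the recession cone. By nonexpansiveness, $\Pi(rx)/r$ converges for every finite product $\Pi$ of projections. It does not converge for the strict contraction $\Pi(x)=\frac13\sin(\log(1+\|x\|))\,x$ when $x\neq0$.

## 5 Maximal monotone flows as limits

Let $A$ be maximal monotone in $H$, let $K=\overline{\operatorname{dom}A}$, and let $(\mathcal S_t)$ be the semigroup on $K$ associated with $\dot u\in-Au$. If $A$ is strongly monotone, Theorem 4.1 applies to $\mathcal S_\tau\circ\operatorname{proj}_K$ for each $\tau>0$. It gives a $\tau$-periodic sweeping process that agrees with the semigroup at every multiple of $\tau$. For general $A$ we have the following result.

**Theorem 5.1** *(a) There are $\tau_n$-periodic Lipschitz moving sets $C_n$ in $H^2\times\mathbb R$, with $\tau_n\to0$, such that*
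$$\sup_{t\ge0}\operatorname{Haus}_\rho(C_n(t),K)\to0\quad\text{for every finite }\rho .$$
*Each $a\in K$ belongs to $C_n(0)$ for large $n$, and the solutions starting at $a$ converge to $\mathcal S_ta$ locally uniformly in $t\ge0$.*

*(b) Conversely, let $K\subset H$ be nonempty, closed and convex. Let $C_n$ be periodic moving sets in a Hilbert space containing $H$, with periods tending to zero. Suppose that, for each $a\in K$, the solutions starting at $a$ exist for large $n$ and converge locally uniformly to a continuous curve in $K$. Then these curves form the semigroup of a maximal monotone operator.*

**Proof.** (a) After a translation, $0\in\operatorname{dom}A$. Put
$$K_n=K\cap n\mathbb B,\qquad J_n=(I+A/n)^{-1},\qquad T_n=(1-n^{-2})\operatorname{proj}_{K_n}\circ J_n .$$
Fix $n$. For $R$ large, the mapping $a\mapsto\big(T_na,(R^2+\|a\|^2-\|T_na\|^2)^{1/2}\big)$ is nonexpansive on $K_n$. Run the motion (2.2) from the identity to this mapping, stopping at a small angle $\theta$. Then project onto
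$$K_n^\theta=\{(\cos\theta\,x,\sin\theta\,x,0):x\in K_n\},$$
and rotate back through the sets $K_n^t$ as $t$ decreases to $0$.

This loop is based at $K_n$ and has period map $I+\sin^2\theta\,(T_n-I)$. Its retraction, and the Hausdorff distance from its values to $K_n$, are $O(\theta)$. Give it the period $\tau_n=\sin^2\theta/n$. Its iterates are then the Euler scheme for the Lipschitz equation
$$\dot x_n=n(T_nx_n-x_n),\qquad x_n(0)=a.$$
Choose $\theta$ so small that the values are within $1/n$ of $K_n$, and the sweeping solutions are within $1/n$ of $x_n$ on $[0,n]$, for all $a\in K_n$.

Let $\xi_n$ solve the Yosida equation $\dot\xi_n=n(J_n\xi_n-\xi_n)$ with $\xi_n(0)=a$. Then $\xi_n(t)\to\mathcal S_ta$ locally uniformly [4, Chapter III]. On a bounded time interval the points $J_n\xi_n(t)$ are uniformly bounded, so they lie in $K_n$ for large $n$. Hence $n\|(T_n-J_n)\xi_n\|=O(1/n)$. Monotonicity of $I-T_n$ gives $\|x_n-\xi_n\|=O(1/n)$, which proves (a).

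(b) Denote the solutions by $u_{n,a}$ and their limits by $\mathcal S_ta$. Each $\mathcal S_t$ is nonexpansive. Let $t_n\to t$, where $t_n$ is a multiple of the period of $C_n$, and put $b=\mathcal S_ta$. Periodicity and (2.1) give
$$\|u_{n,a}(t_n+s)-u_{n,b}(s)\|\le\|u_{n,a}(t_n)-b\|\to0 .$$
Thus $\mathcal S_{t+s}=\mathcal S_s\mathcal S_t$. Every continuous semigroup of nonexpansive self-mappings of a closed convex subset of $H$ is generated by a maximal monotone operator [4, Théorème 4.1]. ■

The half-spaces of [17, Proposition 4.2] already produce all these flows in the limit.

**Corollary 5.1** *Let $A$, $K$ and $(\mathcal S_t)$ be as above, let $Q\subset K$ be compact, and let $\bar t,\varepsilon>0$. There is a half-space $\{x:\langle\zeta(t),x\rangle\le b(t)\}$ in $H^2\times\mathbb R$, with $\zeta,b$ Lipschitz and $\|\zeta\|=1$, which initially contains $Q$ and whose solutions satisfy*
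$$\|u_a(t)-\mathcal S_ta\|\le\varepsilon\quad\text{for all }a\in Q,\ 0\le t\le\bar t.$$

**Proof.** By nonexpansiveness, the convergence in Theorem 5.1(a) is uniform on $Q$. It therefore suffices to approximate the solutions $v_a$ of one $L$-Lipschitz moving set $C$.

Let $t_i=ih$ and $x_0(a)=a$. Given $x_i$, choose a finite $h$-net of the compact set $x_i(Q)$. For each net point in turn, project onto a half-space that contains $C(t_{i+1})$ and brings the current image of that point into $C(t_{i+1})$. Let $x_{i+1}$ be the resulting mapping. Then $d(x_{i+1}(a),C(t_{i+1}))\le h$, and none of these projections increases the distance to $v_a(t_{i+1})$. For almost every $t\in[t_i,t_{i+1}]$,
$$\frac d{dt}\|x_i(a)-v_a(t)\|^2\le2\|\dot v_a(t)\|\,d(x_i(a),C(t))\le2L(1+L)h .$$
Summing gives $\|x_i(a)-v_a(t_i)\|=O(\sqrt h)$, uniformly in $i$ and $a$.

One half-space can perform these projections during $[t_i,t_{i+1}]$. It advances by translation, withdraws, and turns only while it contains a ball enclosing all current positions and all values of $C$. It contains $v_a(t_{i+1})$ throughout, so the error remains $O(\sqrt h)$ at intermediate times. Take $h$ small. ■

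**Conclusion.** With the auxiliary factors of Theorem 4.1, the period maps of convex sweeping processes with bounded truncated retraction include every strict contraction. When $\dim H\ge2$ they omit some nonexpansive mappings, and the worst-case retraction on the unit ball grows like $(1-k)^{-1/4}$ as $k\uparrow1$. We do not claim that the number of auxiliary factors is minimal, and we have not characterized which mappings of Lipschitz constant exactly one are period maps.
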